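# Tight SETH Bounds for Carbon-Aware Workflow Scheduling with Fixed Mapping: Exponent P+1 without Communications, P²+1 with Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A workflow whose tasks are already mapped and ordered can still save carbon by shifting them in time. Schweisgut, Benoit, Robert and Meyerhenke showed that the best shifts can be found in polynomial time on one processor, and that the problem is strongly NP-hard when the number of processors is part of the input. Assuming the Strong Exponential Time Hypothesis (SETH), we determine how fast it can be solved on a fixed number $P$ of processors, as a function of the deadline $T$.

A standard dynamic program takes time $O(T^{P+1})$ without communications and $O(T^{P^2+1})$ with them. We prove that neither exponent can be lowered, for any $P$, even if all processors and links have unit power. Low-power links help very little. Fix any platform with $P\ge3$ in which every link draws less working power than every processor, possibly none. Then no algorithm running in time $O(T^{P^2-4-\varepsilon})$ decides whether a zero-carbon schedule exists, or approximates the carbon cost within any factor.

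## 1 Introduction

The green power available to a computing center varies over time, so the emissions of a workflow depend on when its tasks run. Schweisgut et al. [1] isolate this timing question. The mapping and order of all tasks and communications are given, and the scheduler chooses start times that meet a deadline $T$ and minimize the energy drawn above a green budget. Each directed link counts as an extra processor, so $P$ processors give $P^2$ resources.

They solve the problem by dynamic programming on one processor, and turn to heuristics and integer programming for larger platforms. Their hardness reduction, however, uses one processor per task. It leaves room for fast exact algorithms on a given cluster. One might also hope that the links add little difficulty, since they draw little power. If they draw none, there is nothing to decide on them: each communication can simply start as early as possible. We show that both hopes fail under SETH.

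**Contributions.** For fixed $P$ and every $\varepsilon>0$, we obtain the following bounds.

| Instances | Achievable time | Impossible under SETH |
|---|---|---|
| No communications | $O(T^{P+1})$ | $O(T^{P+1-\varepsilon})$, even with independent tasks and unit powers |
| With communications | $O(T^{P^2+1})$ | $O(T^{P^2+1-\varepsilon})$, even with unit powers |
| Any fixed platform with $P\ge3$ where every link draws less working power than every processor | $O(T^{P^2+1})$ | $O(T^{P^2-4-\varepsilon})$, even for approximation within any factor |

The algorithm is a routine adaptation of known ones; our contribution is the last column. For $P=1$, the first row shows that the pseudo-polynomial recurrence of [1] is essentially optimal. The third row rests on the observation that a message in transit stores a number, its arrival time, even if it consumes no power. Almost all resources can hold such numbers at once, and these numbers can be read repeatedly without being altered.

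**Outline.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the algorithm and the lower bounds, and Section 5 concludes. Two lemmas are proved in the appendix.

## 2 Related Work

The closest work is [1]. Its sequel [2] lets the scheduler choose the mapping and order, and rules out constant-factor approximation on one processor. That hardness comes from the choice of order, which is absent here. Dynamic programs for timing a single fixed sequence are known for general completion costs [3] and for time-of-use tariffs [4]. With a constant budget, the carbon cost is the total overload studied in resource leveling [5].

Tracking the progress of a fixed number of chains is a classical technique, used for project scheduling by Servakh [6] and refined by van Bevern et al. [7]. The latter also prove W[2]-hardness in the width of the precedence order. Following Bodlaender and Fellows [8], they encode a choice by the offset of a chain, and we use this idea in both reductions. Further parameterized hardness results cover chains with delays [9] and shuffle products [10]. These results show that the exponent must grow with the parameter, but do not determine it.

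Exact exponents under SETH are known for sequence comparison [11, 12, 13], including the longest common subsequence of $k$ strings [12]. From this work we take the principle that a vector gadget should give the same value to all non-orthogonal tuples. The routing in Section 4.3 is a simple case of pebble motion on graphs [14]. We know of no earlier fine-grained lower bound for the problem of [1].

## 3 Framework

**Platform and application.** We use the model of [1]. The *resources* are the processors $p_1,\dots,p_P$ and the links $\ell_{ij}$ from $p_i$ to $p_j$, for $i\ne j$. Each task has a positive integer length and a prescribed resource. Each resource runs its tasks one at a time, without preemption, in a prescribed order.

A task on $\ell_{ij}$ is a communication. It follows a sender task on $p_i$ and precedes a receiver task on $p_j$. A dependency that needs no communication time is an ordinary precedence edge. An instance is *without communications* if no link has a task. Tasks are *independent* if the prescribed orders are the only precedence constraints.

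**Power profile.** Time consists of the unit *slots* $0,\dots,T-1$. Slot $t$ has a green budget $G_t$, and the budget is constant on each of $J\le T$ intervals. Resource $q$ has an integer working power $w_q\ge0$; we write $w_i$ for that of $p_i$. Idle powers add the same amount to every slot, so we absorb them into the budgets. The *load* of a slot is the total working power of the resources active in it.

**Optimization problem.** A schedule assigns integer start times that respect the orders, the dependencies and the deadline. The goal is to minimize the carbon cost
$$\sum_{t=0}^{T-1}\max(\mathrm{load}_t-G_t,\,0).$$
Constants in $O(\cdot)$ may depend on the platform, and arithmetic operations take unit time.

**Hardness assumption.** SETH [15] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$.

In the problem $k$-OV, we are given $k$ lists of $N$ vectors in $\{0,1\}^d$. We ask for one vector from each list such that, in every coordinate, at least one chosen vector is $0$. Such a tuple is *orthogonal*. We write $a_r^0,\dots,a_r^{N-1}$ for list $r$.

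**Lemma 3.1** (Williams [16]; see also [12]). *Under SETH, for all $k\ge2$ and $\varepsilon>0$, $k$-OV cannot be solved in time $N^{k-\varepsilon}d^{O(1)}$.*

## 4 Complexity Results

### 4.1 Dynamic programming on a fixed platform

**Theorem 4.1.** *For fixed $P$, an optimal schedule can be computed in time $O(T^{P^2+1})$, and in time $O(T^{P+1})$ without communications.*

*Proof.* We add a time coordinate to the dynamic program of [6, 7]. Let $Q$ be the number of resources that have tasks. Each has total work at most $T$, or no schedule exists. A state $(t,x_1,\dots,x_Q)$ records the work done by each resource before time $t$.

A transition chooses the set of resources active in slot $t$ and pays the cost of that slot. The set must contain every resource that is in the middle of a task, and no resource that has finished. Moreover, every task it starts must have all its predecessors completed. To test this in constant time, we precompute the progress that each task requires of each resource, by scanning the $O(T^2)$ edges.

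Schedules correspond to paths from $(0,0,\dots,0)$ to the state at time $T$ with all work done. The graph is acyclic, with $O(T^{Q+1})$ states and out-degree at most $2^Q$, so a shortest path is found in time $O(T^{Q+1})$. ∎

In particular, the strong NP-hardness in [1] requires an unbounded number of processors, unless $\mathsf P=\mathsf{NP}$.

### 4.2 Matching lower bounds for unit powers

**Theorem 4.2.** *Assume SETH, and let $P\ge1$ and $\varepsilon>0$. The minimum carbon cost on $P$ processors cannot be computed in time $O(T^{P+1-\varepsilon})$, even with independent tasks and unit powers.*

*Proof.* We reduce from $(P+1)$-OV with lists numbered $0,\dots,P$. The power profile encodes list $0$, and the tasks of $p_i$ encode list $i$. Set
$$\Lambda=6d+6,\quad (K_1,K_2,K_3)=(4\Lambda,6\Lambda,8\Lambda),\quad L=19\Lambda,\quad X=NL,\quad R=4P+1.$$

**Tasks.** The *segment* of a vector $a$ consists of a task of length $K_1$, a task of length $K_2$, a *body*, and a task of length $K_3$. The body is obtained by splitting the interval $[0,\Lambda]$ into tasks at the following positions, called *breaks*:

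- every position congruent to $1$ modulo $3$;
- position $6c$, for $1\le c\le d$;
- position $6c-3$, for each $c$ with $a[c]=0$.

A segment has total length $L$. Processor $p_i$ runs, in order:

1. two *padding* tasks of lengths $(i-1)X$ and $(P-i+1)X$;
2. the segments of $a_i^{j\bmod N}$, for $j=0,\dots,(R+1)N-1$;
3. two padding tasks of lengths $iX$ and $(P-i)X$.

Tasks of length zero are omitted.

**Budgets.** We write budget sequences in angle brackets, with exponents for repetition. The *window* of a vector $a$ is the sequence $M_1\,M_2\,C\,M_3$. Here $M_h=\langle0\rangle\langle P\rangle^{K_h}\langle0\rangle$ is a *marker*. The *core* $C$ consists of the $d$ *cells*
$$\langle P,\;P,\;P,\;P-a[c],\;P,\;P,\;a[c]\rangle,\qquad c=1,\dots,d,$$
followed by $\langle P\rangle^6$. The budgets of a window sum to $PL$. The whole profile is
$$\langle P,P-1\rangle^{PX/2}\;\langle P\rangle^X\;W_0\cdots W_{RN-1}\;\langle P\rangle^X\;\langle P,P-1\rangle^{PX/2},$$
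where $W_j$ is the window of $a_0^{j\bmod N}$. We call its first and last $PX$ slots the *outer zones*. Together they consist of $PX$ *pairs* $\langle P,P-1\rangle$. The deadline is $T=O(Nd)$, and the instance is built in time $O(T)$.

The *deviation* of a set of slots is the sum of $|\mathrm{load}_t-G_t|$ over the set. The total work and the total budget both equal $PX(2P+R+1)$. Hence the carbon cost of any schedule is half its total deviation. The next lemma is proved in Appendix A.1.

**Lemma 4.3.** *Consider a window of this instance, with vector $a_0$.*

*(a) Suppose that each $p_i$ is about to start the segment of a vector $a_i$ when the window begins. Then these segments can be executed within the window with deviation $2$, and with deviation $0$ if $(a_0,\dots,a_P)$ is orthogonal.*

*(b) If the window has deviation at most $1$ in some schedule, then $a_0$ belongs to an orthogonal tuple.*

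**Positive instances.** Let $(a_0^{j_0},\dots,a_P^{j_P})$ be orthogonal, and put $s_i=(j_i-j_0)\bmod N$. Processor $p_i$ idles for $X-s_iL$ slots between its first two padding tasks, and for $s_iL$ slots between its last two. It takes no other pause outside the windows.

It thus completes exactly $s_i$ segments before $W_0$. It then executes one segment per window by Lemma 4.3(a), and finishes by time $T$. In the $R$ windows $W_j$ with $j\equiv j_0\pmod N$, the tuple is orthogonal.

Measured from the start of the respective outer zone, the two pauses of $p_i$ are $[(i-1)X,\,iX-s_iL)$ and $[iX-s_iL,\,iX)$. Their endpoints are even, and pauses of different processors are disjoint. So every pair has constant load $P$ or $P-1$, and hence deviation $1$. The two stretches $\langle P\rangle^X$ have deviation $0$. The total deviation is at most
$$PX+2RN-2R.$$

**Negative instances.** By Lemma 4.3(b), every window has deviation at least $2$ in every schedule. The padding tasks at either end of a processor have total length $PX$, so only they can run in the corresponding outer zone. Hence at most $8P$ pairs have a task starting or ending between their two slots. Every other pair has constant load, and thus deviation at least $1$. The total deviation is at least
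$$PX+2RN-8P>PX+2RN-2R.$$

The optimal cost therefore decides the OV instance. Since $T=O(Nd)$, the theorem follows from Lemma 3.1. ∎

On one processor with $n$ tasks, the pseudo-polynomial recurrence of [1] can be evaluated in time $O(nT)$ using prefix sums and prefix minima. Since $n,J\le T$, Theorem 4.2 excludes both $O((nT)^{1-\varepsilon})$ and $O((nJ)^{1-\varepsilon})$ under SETH.

**Corollary 4.4.** *Assume SETH, and let $P\ge1$ and $\varepsilon>0$. With communications, the minimum carbon cost on $P$ processors cannot be computed in time $O(T^{P^2+1-\varepsilon})$, even if all resources have unit power.*

*Proof.* Take the instance of Theorem 4.2 for $P^2$ processors, with deadline $T_0$, and assign its $P^2$ task sequences to the $P^2$ resources. Give every processor one unit *source* task before its sequence and $T_0$ unit *receiver* tasks after it. If the sequence of $\ell_{ij}$ has $m\le T_0$ tasks, its $u$-th task becomes the communication from the source of $p_i$ to receiver number $m+1-u$ of $p_j$. Extend the profile by one slot in front and $T_0$ slots at the end, all with budget $P^2$.

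Each original sequence now follows a source and precedes the first receiver of some processor. It is therefore confined to $[1,T_0+1)$, and the optimal cost has not decreased. Running the new tasks in the new slots is free, so the optimal cost is unchanged. The new deadline is $2T_0+1$. ∎

### 4.3 Lower bound for low-power links

Corollary 4.4 uses links that compete with the processors for green power. The next theorem shows that nearly the same exponent arises without this competition.

**Theorem 4.5.** *Assume SETH. Fix a platform with $P\ge3$ in which every link has smaller working power than every processor; links may have power zero. For every $\varepsilon>0$, no algorithm running in time $O(T^{P^2-4-\varepsilon})$ decides whether an instance on this platform has a schedule of cost $0$. Hence none approximates the minimum cost within any factor.*

*Proof.* Let $k=P^2-3$, and take an instance of $(k-1)$-OV with lists of length $N_0$. Put $N=kN_0$. Pad each list to length $N$ by appending all-ones vectors, and add a $k$-th list of $N$ all-ones vectors. The instance is positive if and only if there are $x_1,\dots,x_k\in\{0,\dots,N-1\}$ such that
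$$(a_1^{x_1},\dots,a_k^{x_k})\text{ is orthogonal}\quad\text{and}\quad x_1+\dots+x_k=N-1.\tag{1}$$
Indeed, $x_k$ can make up the sum, and replacing a padding vector by an original one preserves orthogonality.

We build $k+1$ chains of tasks that travel through the platform. Chain $r\le k$ is a *register*, whose delay stores $x_r$. The last chain is the *controller*, which verifies (1).

**Routing.** Let $H$ be the digraph on the resources with arcs $p_i\to\ell_{ij}\to p_j$. We represent the chains by $k+1=P^2-2$ pebbles on distinct vertices, initially placed arbitrarily. A *move* takes one pebble along an arc to an empty vertex. Register $r$ is *ready* if it is on $\ell_{12}$, the controller is on $p_3$, and $p_2$ and $\ell_{23}$ are empty. The next lemma is proved in Appendix A.2.

**Lemma 4.6.** *From any placement, any given register can be made ready by a number of moves that is bounded in terms of $P$.*

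**Phases.** The time interval $[1,T-1)$ is divided into phases. The main phases are, in order:

1. Open$(1),\dots,$ Open$(k)$, and a Reset;
2. for each $c=1,\dots,d$: Test$(c,1),\dots,$ Test$(c,k)$, and a Reset;
3. Close$(1),\dots,$ Close$(k)$.

Before each phase that names a register $r$, we insert *routing* phases, with one move each, that make $r$ ready. Before Close$(r)$, one further routing phase moves $r$ to $p_2$.

The *base* of a phase preceded by $u$ Test phases is
$$\beta=(k-1)(N-1)+(N+2)u.$$
Let $\beta^*$ be the final base, and put $D=\beta^*+2N-1$. Each phase has $4D$ slots, numbered locally $-2D,\dots,2D-1$. There are $O(d)$ phases, so $T=O(N_0d^2)$.

In each phase, some pebbles have *cuts* at given local times. In a routing phase, the only cut is that of the moving pebble, at time $0$. The other phases are described below; the controller stays on $p_3$ during all of them. In each phase, $B$ denotes the total working power of the resources whose pebbles have no cut in that phase.

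| Phase | Cuts of register $r$ | Cuts of the controller | Restricted slots and their budgets |
|---|---|---|---|
| Open$(r)$ | $0$ (moves to $p_2$) | all integers in $[-D,N]$ | $0,\dots,N-2$: $B+w_2+w_3-1$ |
| Close$(r)$ | $0$ (moves to $\ell_{23}$) | all integers in $[-D,N]$ | $0,\dots,N-2$: $B+w_2+w_3-1$ |
| Reset | none | $-\beta$ | $0,\dots,N-1$: $B+w_3-1$ |
| Test$(c,r)$ | $N+1$ (moves to $p_2$) and $N+2$ (moves to $\ell_{23}$) | $-\beta$ and $N-\beta$ | $N$ and $2N+1$: $B+w_3-1$; slot $N+1+x$ for $0\le x<N$: $B+w_2+w_3-a_r^x[c]$ |

Every other slot has enough budget for the whole platform.

**Tasks.** For a register, split the interval $[1,T-N)$ at its cuts. For the controller, split $[1,T-1-D)$ at its cuts. Each piece is a task on the resource that the pebble occupies at that time, and it depends on the previous piece. Its left endpoint is its *nominal start*. Each resource orders its tasks by nominal start.

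Each processor also gets a unit source as its first task and a unit sink as its last. A chain that starts on $\ell_{ij}$ has the source of $p_i$ as its sender, and one that ends on $\ell_{ij}$ has the sink of $p_j$ as its receiver. Every piece on a link is then a communication in the sense of Section 3. The instance is built in time $O(T)$.

In a Test phase, we call the register's unit task on $p_2$ the *probe*, and the controller's task of length $N$ the *token*.

**Shifts.** The *shift* of a task in a schedule is its start minus its nominal start. We use three observations.

- Every chain runs within $[1,T-1)$. There, a register is inactive in exactly $N-1$ slots and the controller in exactly $D$. The shift of a task counts the inactive slots before it. Shifts are thus nondecreasing along a chain, and lie in $[0,N-1]$ for a register and in $[0,D]$ for the controller.
- Cuts lie at local times in $[-D,N+2]$, and $D\ge2N+2$. So a task start or end that belongs to a cut stays within the phase of that cut. Also, every chain starts before, and ends after, all restricted slots. Hence, in a restricted slot, the chains without a cut in that phase draw exactly $B$.
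- Conversely, any nondecreasing shifts in these ranges give a valid schedule, with the sources in slot $0$ and the sinks in slot $T-1$. The resource orders hold because a resource vacated in one phase is entered by another pebble only in a later phase.

**From (1) to a schedule of cost 0.** Give all tasks of register $r$ the shift $x_r$, and start the controller with shift $0$.

In Open$(r)$, the controller pauses in the $N-1-x_r$ restricted slots in which $r$ runs on $p_2$. Its cuts in this phase allow this, whatever its current shift. The budgets hold because a link draws at most $w_2-1$, and $w_3\ge1$. The controller reaches the first Reset with shift $k(N-1)-(N-1)=\beta$.

Whenever it reaches a Reset with shift $\beta$, it pauses in slots $0,\dots,N-1$ and leaves with shift $\beta+N$. For coordinate $c$, choose $r^*$ with $a_{r^*}^{x_{r^*}}[c]=0$. In Test$(c,r)$ the controller acts as follows, where $\beta'=\beta+N+2$ is the next base.

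| Case | Shift on arrival | Token runs in | Next task starts at | Shift on leaving |
|---|---|---|---|---|
| $r<r^*$ | $\beta+N$ | $[2N+2,3N+2)$ | $3N+2$ | $\beta'+N$ |
| $r=r^*$ | $\beta+N$ | $[N+1,2N+1)$ | $2N+2$ | $\beta'$ |
| $r>r^*$ | $\beta$ | $[0,N)$ | $2N+2$ | $\beta'$ |

In slots $N$ and $2N+1$, the controller is inactive and the register is on a link, which draws at most $w_3-1$. In the slots between them, the load exceeds $B+w_2+w_3-1$ only when the token meets the probe. This happens only for $r=r^*$, in slot $N+1+x_{r^*}$, whose budget is $B+w_2+w_3$. The controller then reaches the next Reset with shift equal to the base.

It leaves the last Reset with shift $\beta^*+N$. In Close$(r)$, it pauses in the $x_r$ restricted slots in which $r$ runs on $p_2$. Its final shift is $\beta^*+N+(N-1)=D$. The schedule is valid and has cost $0$.

**From a schedule of cost 0 to (1).** In a Reset, the controller must be inactive in slots $0,\dots,N-1$. Hence
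$$\text{it arrives at a Reset with shift}\le\beta\text{ and leaves with shift}\ge\beta+N.\tag{2}$$

Let $x_r$ be the shift of the task of $r$ on $p_2$ that starts in Open$(r)$. Let $x'_r\ge x_r$ be the shift of its task on $p_2$ that ends in Close$(r)$. The budgets force the controller to be inactive in $N-1-x_r$ slots of Open$(r)$ and in $x'_r$ slots of Close$(r)$. Applying (2) to the first and last Reset gives
$$\sum_r(N-1-x_r)\le(k-1)(N-1),\qquad \beta^*+N+\sum_r x'_r\le D.$$
So $\sum_r x'_r\le N-1\le\sum_r x_r$. It follows that $x'_r=x_r$ for all $r$ and that $\sum_r x_r=N-1$. In particular, every probe of register $r$ has shift $x_r$.

Fix a coordinate $c$. Call the controller *late* at a Test or Reset phase if the task ending at its first cut there has shift greater than the base. By (2), it is late at Test$(c,1)$ and not late at the following Reset. So for some $r$, it is late at Test$(c,r)$ and not late at the next Test or Reset phase.

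In Test$(c,r)$, the token then starts after local time $0$. The task after the token has shift at most $\beta+N+2$, so it starts by time $2N+2$. The token therefore lies within slots $1,\dots,2N+1$. It has length $N$ and must avoid slots $N$ and $2N+1$, so it occupies exactly the slots $N+1,\dots,2N$. It meets the probe in slot $N+1+x_r$, which forces $a_r^{x_r}[c]=0$. This proves (1).

Since $T=O(N_0d^2)$ and $k-1=P^2-4$, Lemma 3.1 gives the first claim. An algorithm with any multiplicative guarantee returns cost $0$ exactly when the optimum is $0$, which gives the second. ∎

## 5 Conclusions

Under SETH, the optimal exponent of $T$ for carbon-aware scheduling on $P$ processors is exactly $P+1$ without communications and exactly $P^2+1$ with them. For $P\ge3$, making the links free lowers the exponent by at most five, even if any approximation factor is accepted. Treating the $P(P-1)$ links as processors, as [1] does, thus reflects the true difficulty of the problem.

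The exact exponent for low-power links remains open, and Theorem 4.5 does not cover $P=2$. Our reductions also use budgets that change frequently, so profiles with few intervals may admit faster algorithms.

## A Appendix

### A.1 Proof of Lemma 4.3

The *position* of a processor is the amount of work it has done in its current body.

**Part (a).** Every processor runs its task of length $K_h$ in the interior of $M_h$. It runs its body in the core and pauses once per cell, so that it enters cell $c$ at position $6c-6$. It can always pause in the seventh slot of the cell, at position $6c$. Processor $p_i$ can pause in the fourth slot instead, at position $6c-3$, if $a_i[c]=0$.

The cell has deviation $0$ when exactly $a_0[c]$ processors pause in the fourth slot and the others pause in the seventh. For an orthogonal tuple, this can be arranged in every cell.

For an arbitrary tuple, let $p_1$ start its body one slot early, in the last slot of $M_2$. Its two possible pauses in cell $c$ are now at positions $6c-2$ and $6c+1$, and both are breaks. It pauses in the fourth slot if $a_0[c]=1$, and in the seventh otherwise. All other processors pause in the seventh slot. Every cell then has deviation $0$. The last slot of $M_2$ has deviation $1$, and so does the last slot of the core, in which $p_1$ has already finished its body. The total is $2$.

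**Part (b).** Call a set of slots *exact* if its deviation is $0$, and call the tasks of lengths $K_1,K_2,K_3$ *long*.

We first show that if $M_h$ is exact, every processor runs a single task of length $K_h$ in it. Each processor is idle in the first and last slots of $M_h$ and active in between. So it runs consecutive whole tasks of total length $K_h$. This run contains no padding task, since $X>K_3$. It contains at most one long task, since $K_1+K_2>K_3$, and at least one, since $\Lambda<K_1$. Each long task is adjacent to at most one body, so a run whose long task has length $K_g$ has total length in $[K_g,K_g+\Lambda]$. Distinct long lengths differ by at least $2\Lambda$. Hence $g=h$, and the run contains no other task.

Next, let $S$ consist of $M_2$ and the core, and suppose that $S$ is not exact. Then $S$ has deviation $1$, and $M_1$ and $M_3$ are exact. During $S$, each processor runs exactly the tasks lying between a task of length $K_1$ and a task of length $K_3$. These form whole long tasks and whole bodies, so the total load of $S$ is a multiple of $\Lambda$. Its total budget $P(K_2+\Lambda)$ is also a multiple of $\Lambda$. But deviation $1$ means that these totals differ by exactly $1$, a contradiction.

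So $M_2$ and the core are exact. Every $p_i$ therefore enters the core at position $0$ of the body of some vector $a_i$ from list $i$.

Suppose inductively that all processors enter cell $c$ at position $6c-6$. All are active in its slots one, two, three, five and six.

- If $a_0[c]=0$, all are active in the fourth slot and idle in the seventh.
- If $a_0[c]=1$, exactly one processor $p_i$ is idle in the fourth slot. It has a break at $6c-3$, so $a_i[c]=0$. It reaches the seventh slot at position $6c-1$, which is not a break. It is therefore the one processor active in that slot.

In both cases, all processors leave the cell at position $6c$, and one of $a_0[c],\dots,a_P[c]$ is $0$. By induction, the tuple is orthogonal. ∎

### A.2 Proof of Lemma 4.6

We first show that a move against an arc can be simulated. Let $u\to v$ be an arc, with a pebble on $v$ and with $u$ empty. This arc lies on a directed 4-cycle $p_i,\ell_{ij},p_j,\ell_{ji}$. Advance each other pebble on the cycle by one step, starting with the one closest behind $u$. The result is the desired placement rotated forward by one step. The cycle has an empty vertex, so we can rotate all its pebbles forward three more times, which gives the desired placement. We may thus treat $H$ as undirected.

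In a connected graph with an empty vertex, any vertex can be emptied by shifting the pebbles along a shortest path to an empty vertex. In a 2-connected graph with an empty vertex, any pebble can therefore be brought to any vertex. To advance it from $v$ to a neighbor, first empty that neighbor within the graph without $v$.

Both $H$ and $H-\ell_{12}$ are subdivisions of loopless multigraphs that contain the complete graph on their $P\ge3$ vertices. Hence both are 2-connected. Bring the register to $\ell_{12}$ within $H$, and then bring the controller to $p_3$ within $H-\ell_{12}$.

The graph $H-\ell_{12}-p_3$ is connected, contains both empty vertices, and has $\ell_{23}$ as a leaf. Empty $\ell_{23}$ within this graph. After this leaf is deleted, the graph is still connected and contains the other empty vertex, so we can also empty $p_2$. The register is now ready, and the number of moves is bounded in terms of $P$. ∎
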